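# On the Convergence Rate of Potentials of Brenier Maps: An Elementary Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gunsilius (2022) states convergence rates for the kernel plug-in estimator of the potential of the Brenier map. The densities are locally Hölder and bounded above and below on compact convex subsets of $\mathbb R^d$, $d\ge2$. We give a short proof of this theorem for every dimension and degree of smoothness for which it is true. We give counterexamples for all others, which include every degree of smoothness above $d/2$. For a nonnegative second-order kernel and bandwidths $o(n^{-1/4})$, the estimator converges in standard deviation at the rate $n^{-1/\max\{d,4\}}$, and interior smoothness does not improve this exponent. Beyond Kantorovich duality, the upper bound needs only the Prékopa–Leindler inequality, elementary convexity, and a fourth moment. We also recover the minimax rate of density estimation in every dimension, provided the densities are Hölder up to the boundary and are estimated by piecewise polynomials.

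## 1. INTRODUCTION

Brenier maps describe optimal matchings and multivariate quantiles, and their convex potentials play the role of equilibrium payoffs (Galichon, 2016; Chernozhukov et al., 2017). A natural estimator of the potential solves the transport problem between two kernel density estimates. For densities of local Hölder smoothness $\beta=s+\alpha$, Theorem 1 of Gunsilius (2022) asserts that this estimator satisfies

$$
r_n\sqrt{\operatorname{Var}_{P_X}(\hat\varphi_n-\varphi_0)}=O_{P^*}(1),\qquad
r_n=\begin{cases}n^{\beta/(2\beta+d)}&\beta>d/2,\\ n^{1/4}(\log n)^{-1/2}&\beta=d/2,\\ n^{1/(\beta(2\beta+d))}&\beta<d/2.\end{cases}\tag{1}
$$

The argument there combines the second variation of the semi-dual problem, Caffarelli's regularity theory, Schauder estimates, and bracketing entropy.

Statement (1) cannot be proved in its entirety, because part of it is false. Put $\bar d=\max\{d,4\}$. We show that, under the assumptions of that article, **(1) is valid if and only if $r_n=O(n^{1/\bar d})$**. The complete proof of the positive part is in Appendixes B.1 and B.2. It bounds the error by the excess value of the dual objective, and then bounds the sampling error of that objective by a fraction of the same excess.

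Much of the related literature works under other hypotheses. Hütter and Rigollet (2021) and Manole et al. (2024) assume global smoothness and strong convexity of the potential. Under such assumptions and with a known source measure, González-Sanz, Mordant, and Sheng (2026) obtain the $L^1$ rate $n^{-2/\bar d}$ up to logarithms. The Lipschitz stability estimates of OpenAI (2026) and Letrouit and Manole (2026) concern a fixed log-concave source.

In the present setting, the shortest route we know of through existing results combines two theorems. The first is the strong convexity estimate of Delalande and Mérigot (2023), simplified by Letrouit and Mérigot (2024), whose proof regularizes the potentials and computes second derivatives. The second is the empirical process bound of Chizat et al. (2020), which rests on Bronshtein's entropy theorem and chaining. We replace both by direct arguments. This also removes the logarithm that chaining loses at $d=4$, which is needed to reach every true case of (1).

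Several of the ideas are borrowed. Applying the Prékopa–Leindler inequality to tangent inequalities of a convex function goes back to Bobkov and Ledoux (2000) and Cordero-Erausquin (2017). Delalande (2022) applied it to entropic transport potentials. Bounds on the average curvature of convex functions drive the stability results of Carlier, Delalande, and Mérigot (2025), Mérigot (2026), and Wang and Wang (2026). Lemma 1(ii) below is in their spirit. Writing sampling error as a divergence is standard in random matching (Ambrosio, Stra, and Trevisan, 2019). We do so by truncating the classical representation in Gilbarg and Trudinger (1998, Lem. 7.16).

Section 2 states the results and Section 3 concludes. Appendix A records the two classical theorems we use, and Appendix B contains the proofs.

## 2. CONVERGENCE RATES

Let $P_X,P_Y$ have densities $f_X,f_Y$ with compact convex supports $\mathcal X,\mathcal Y\subset\mathbb R^d$, $d\ge2$. We write $\mu f=\int f\,d\mu$, and $Df$ for the gradient. Fix compact convex sets $A\supset\mathcal X$ and $B\supset\mathcal Y$ inside the centered ball of radius $L$. Call $(\varphi,\psi)$ *admissible* if $\varphi$ and $\psi$ are convex and $L$-Lipschitz on $A$ and $B$, respectively, and

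$$\varphi(x)+\psi(y)\ge\langle x,y\rangle\qquad(x\in A,\ y\in B).\tag{2}$$

The dual objective $M(\varphi,\psi)=P_X\varphi+P_Y\psi$ has an admissible minimizer $(\varphi_0,\psi_0)$, and $\varphi_0$ is the potential of the Brenier map on $\mathcal X$. Define the *excess*

$$\mathcal E(\varphi,\psi)=M(\varphi,\psi)-M(\varphi_0,\psi_0).$$

Let $\mathbb P_n^X,\mathbb P_n^Y$ be the empirical measures of i.i.d. samples of size $n\ge2$. Let $\hat P_X$ be the kernel estimate $\mathbb P_n^X*K_{h_n}$, with any mass outside $A$ moved to the nearest point of $A$. Define $\hat P_Y$ in the same way from $h_n'$ and $B$. The plug-in estimator $(\hat\varphi_n,\hat\psi_n)$ is any admissible minimizer of

$$\hat M(\varphi,\psi)=\hat P_X\varphi+\hat P_Y\psi.\tag{3}$$

This makes two points in the original definition precise.

- The two estimated measures must have equal mass, or (3) is unbounded below. For a compactly supported kernel and large $A,B$, no mass is moved, and we obtain the full convolutions used in the proof of Gunsilius (2022). The choice $A=\mathcal X$, $B=\mathcal Y$ keeps the problem on the original supports. Our results cover both choices.
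- A minimizer can be raised off the estimated support without changing (3), so some selection is necessary. Admissibility allows every pair of mutually conjugate minimizers.

### 2.1. Main Lemma

The symbol $\lesssim$ hides constants that depend only on $d,\mathcal X,\mathcal Y,L$, the kernel, and the density bound $\gamma$ below.

**LEMMA 1.** *Suppose $\gamma^{-1}\le f_X\le\gamma$ on $\mathcal X$. There are a constant $C$ and functions $b_t\ge0$, $t>0$, with $\int_{\mathcal X}b_t\,dx\le Ct$, such that every admissible pair satisfies:*

(i) $\operatorname{Var}_{P_X}(\varphi-\varphi_0)\le C\,\mathcal E(\varphi,\psi)$;

(ii) *for all $t>0$ and all measurable $\Omega\subset\mathcal X$,*
$$\int_\Omega\|D\varphi-D\varphi_0\|\,dx\le\frac Ct\,\mathcal E(\varphi,\psi)+\int_\Omega b_t\,dx.$$

The functions $b_t$ do not depend on $(\varphi,\psi)$. They therefore remain deterministic when the lemma is applied to an estimator.

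### 2.2. Assumptions

**Assumption 1.** The supports $\mathcal X,\mathcal Y$ are compact and convex, and $\gamma^{-1}\le f_X,f_Y\le\gamma$ on them.

**Assumption 2.** The kernel $K$ is a probability density with mean zero and finite second moment, and $h_n,h_n'=o(n^{-1/4})$.

Gunsilius (2022) also assumes that the densities are $C^{s,\alpha}_{loc}$ in the interior of their supports, and that $P_X$ satisfies the Poincaré inequality. The latter follows from Assumption 1, by comparison with Lebesgue measure on $\mathcal X$. Our upper bound uses neither.

### 2.3. Convergence Rates for the Potential

Let $\rho_n=n^{-1/d}$ for $d\ge3$ and $\rho_n=\sqrt{(\log n)/n}$ for $d=2$. Put $\varepsilon_n=\rho_n+h_n+h_n'$. Stars denote outer expectation and probability.

**THEOREM 1 (Rate of convergence).** *Under Assumptions 1 and 2,*
$$E^*\operatorname{Var}_{P_X}(\hat\varphi_n-\varphi_0)\lesssim\varepsilon_n^2=O(n^{-2/\bar d}).$$
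*In particular, (1) holds whenever $r_n=O(n^{1/\bar d})$, that is, whenever*
$$\beta=d/2\ \text{ and }\ d\le4,\qquad\text{or}\qquad\beta<d/2\ \text{ and }\ \beta(2\beta+d)\ge\bar d.\tag{4}$$

**COROLLARY 1.** *Under Assumptions 1 and 2, $E^*\|D\hat\varphi_n-D\varphi_0\|_{L^1(P_X)}\lesssim\varepsilon_n$. If both potentials are normalized by $\int_{\mathcal X}\varphi\,dx=0$, then also $E^*\|\hat\varphi_n-\varphi_0\|^2_{L^2(P_X)}\lesssim\varepsilon_n^2$.*

The next result shows that (4) omits no true case.

**THEOREM 2 (Lower bounds).** *Let $\mathcal X=\mathcal Y=[0,1]^d$, let the two samples be independent, and let $K$ be a smooth, compactly supported kernel as in Assumption 2.*

(a) *Let $d\ge4$ and let $P_X=P_Y$ be uniform. There is $c>0$ such that, for any bandwidths satisfying Assumption 2 and all large $n$, $\operatorname{Var}_{P_X}(\hat\varphi_n-\varphi_0)\ge cn^{-4/d}$ with probability at least $1/2$.*

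(b) *Let $h_n=h_n'$ equal $n^{-1/4}/\log n$ if $d\le3$ and $n^{-2}$ if $d\ge4$. Fix $\kappa>1/\bar d$ and any measurable rule for selecting an admissible minimizer of (3). There are densities satisfying Assumption 1, infinitely differentiable in $(0,1)^d$, for which*
$$n^\kappa\sqrt{\operatorname{Var}_{P_X}(\hat\varphi_n-\varphi_0)}\to\infty$$
*in probability along a subsequence.*

If (4) fails, then eventually $r_n\ge n^\kappa$ for some $\kappa>1/\bar d$, so part (b) refutes (1). Part (a) shows that global smoothness does not rescue the statement in general. For $d\ge8$ and $\beta>d/2$, it fails for uniform distributions under every permitted bandwidth.

The original argument breaks down in two places. Its entropy bound (B.13) requires the potentials to lie in a fixed Hölder ball, which the assumptions do not provide. It also discards a smoothing bias of order $h_n^2$, which can exceed $r_n^{-2}$.

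### 2.4. Practical Considerations

Theorem 1 suggests bandwidths of order at most $\rho_n$. With this additional restriction, it also gives the first line of (1) for $d=2$, and for $d=3$ when $\beta\le3$.

To obtain that rate in all dimensions, we change the density estimator. Let $(e_j)$ be an orthonormal basis of the subspace of $L^2(\mathcal X)$ of piecewise polynomials of degree at most $s$ on a cubic grid of mesh $n^{-1/(2\beta+d)}$. Let $\tilde f_X$ be the probability density on $\mathcal X$ closest in $L^2$ to $\sum_j(\mathbb P_n^Xe_j)e_j$, and define $\tilde f_Y$ likewise. Let $(\tilde\varphi_n,\tilde\psi_n)$ be an admissible minimizer of (3) for these densities.

**THEOREM 3 (The rate of density estimation).** *Suppose Assumption 1 holds, and $f_X\in C^{s,\alpha}(\mathcal X)$, $f_Y\in C^{s,\alpha}(\mathcal Y)$ up to the boundary. Then, for every $\beta=s+\alpha>0$,*
$$n^{\beta/(2\beta+d)}\sqrt{\operatorname{Var}_{P_X}(\tilde\varphi_n-\varphi_0)}=O_{P^*}(1).$$

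## 3. CONCLUSION

Under the assumptions of Gunsilius (2022), the best exponent that can be guaranteed for the kernel plug-in potential is $1/\max\{d,4\}$. It comes from convexity, and neither regularity theory nor metric entropy is needed to prove it. The rate $n^{-\beta/(2\beta+d)}$ is attained under smoothness up to the boundary, by a density estimator that exploits this smoothness.

## APPENDIX

## A. THE MONGE–KANTOROVICH PROBLEM AND THE PRÉKOPA–LEINDLER INEQUALITY

**Kantorovich duality** (Villani, 2003, Thms. 1.3 and 2.9). *For probability measures $\mu$ on $A$ and $\nu$ on $B$, the minimum of $\mu\varphi+\nu\psi$ over continuous pairs satisfying (2) equals the maximum of $\int\langle x,y\rangle\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. Both are attained.*

Replacing $\psi$ by $\max_{x\in A}\{\langle x,\cdot\rangle-\varphi(x)\}$, and then $\varphi$ by the analogous conjugate, makes a minimizer admissible. Equality holds in (2) on the support of an optimal $\pi$, and there $y$ is a subgradient of $\varphi$ at $x$.

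In particular, the Brenier map $T=D\varphi_0$ pushes $P_X$ to $P_Y$. The support of the optimal coupling projects onto $\mathcal X$, so we can define $T$ on the remaining null set in such a way that

$$T(x)\in\mathcal Y\quad\text{and}\quad\varphi_0(x)+\psi_0(T(x))=\langle x,T(x)\rangle\qquad\text{for all }x\in\mathcal X.$$

**Prékopa–Leindler inequality** (Gardner, 2002, Thm. 7.1). *If nonnegative integrable functions on $\mathbb R^d$ satisfy $g\big(\frac{x_0+x_1}2\big)\ge\sqrt{g_0(x_0)g_1(x_1)}$ for all $x_0,x_1$, then $\int g\ge(\int g_0\int g_1)^{1/2}$.*

## B. PROOFS

### B.1. Proof of Lemma 1

Write $\mathcal E=\mathcal E(\varphi,\psi)$ and $G(x)=\varphi(x)+\psi(T(x))-\langle x,T(x)\rangle$. Then $G\ge0$ and $P_XG=\mathcal E$, so $\int_{\mathcal X}G\le\gamma\mathcal E$. The constraint (2) at $(z,T(x))$ reads

$$\varphi(z)\ge\varphi(x)+\langle T(x),z-x\rangle-G(x)\qquad(x,z\in\mathcal X).\tag{B.1}$$

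The same inequality holds for $\varphi_0$ with $G=0$.

(i) The variance is bounded, so we may assume $\mathcal E\le1$. Since $G$ has bounded oscillation, this gives $G\lesssim1$. Shift each pair by opposite constants so that $\int_{\mathcal X}e^{-\varphi}=\int_{\mathcal X}e^{-\varphi_0}=1$. Then $|\varphi|,|\varphi_0|\lesssim1$ on $\mathcal X$.

If $x$ is the midpoint of $x_0,x_1\in\mathcal X$, adding the two versions of (B.1) cancels the linear terms:

$$\varphi_0(x_0)+\varphi(x_1)\ge\varphi_0(x)+\varphi(x)-G(x).$$

The Prékopa–Leindler inequality gives $1\le\int_{\mathcal X}e^{(G-\varphi-\varphi_0)/2}$. Hence

$$\frac12\int_{\mathcal X}\big(e^{-\varphi/2}-e^{-\varphi_0/2}\big)^2=1-\int_{\mathcal X}e^{-(\varphi+\varphi_0)/2}\le\int_{\mathcal X}e^{-(\varphi+\varphi_0)/2}\big(e^{G/2}-1\big).$$

All exponents are bounded, so $\int_{\mathcal X}(\varphi-\varphi_0)^2\lesssim\int_{\mathcal X}G\lesssim\mathcal E$.

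(ii) Let $\mathcal X_t$ be the convex set of points whose closed $t$-ball lies in $\mathcal X$. Its complement in $\mathcal X$ has volume $\lesssim t$. Let $x_j^\pm$ be $x$ shifted by $\pm t$ in coordinate $j$. For almost every $x\in\mathcal X_t$, convexity places $\partial_j\varphi(x)$ between its backward and forward difference quotients. By (B.1),

$$T_j(x_j^-)-G(x_j^-)/t\le\partial_j\varphi(x)\le T_j(x_j^+)+G(x_j^+)/t.$$

The number $\partial_j\varphi_0(x)$ lies between $T_j(x_j^-)$ and $T_j(x_j^+)$. Summing over $j$ and integrating proves (ii), with

$$b_t(x)=\sum_j\big[T_j(x_j^+)-T_j(x_j^-)\big]\ \text{ on }\mathcal X_t,\qquad b_t=2L\ \text{ on }\mathcal X\setminus\mathcal X_t.$$

Along each line in direction $j$, the integral of the $j$th summand telescopes to at most $4Lt$. Thus $\int b_t\lesssim t$. ∎

### B.2. Proof of Theorem 1 and Corollary 1

**LEMMA 2.** *Let Assumption 1 hold, let $K$ be as in Assumption 2, and let $\hat P_X$ have bandwidth $h\ge0$, where $h=0$ means $\hat P_X=\mathbb P_n^X$. There is a random variable $R_n\ge0$ with $ER_n\lesssim\rho_n^2+h^2$ such that, simultaneously for all admissible pairs,*
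$$(P_X-\hat P_X)(\varphi-\varphi_0)\le\tfrac14\mathcal E(\varphi,\psi)+R_n.$$

*Proof.* Write $P=P_X$, $\mathbb P_n=\mathbb P_n^X$, $\rho=\rho_n$ and $u=\varphi-\varphi_0$. The left side is bounded, so we may assume $n$ is large. Extend $\varphi$ to a convex $L$-Lipschitz function on $\mathbb R^d$ by $\min_{z\in A}\{\varphi(z)+L\|\cdot-z\|\}$, and likewise $\varphi_0$. Fix a smooth, compactly supported $\chi\ge\gamma1_{\mathcal X}$.

*Step 1: Removing the kernel.* Moving $x$ to its nearest point in $A$ changes either potential by at most $L\operatorname{dist}(x,A)$. Also, $(\mathbb P_n*K_h)\varphi\ge\mathbb P_n\varphi$ by Jensen's inequality. Therefore

$$(\mathbb P_n-\hat P_X)u\le(\mathbb P_n*K_h-\mathbb P_n)v,\qquad v=\varphi_0+2L\operatorname{dist}(\cdot,A).\tag{B.2}$$

Let $Z$ have density $K$, and put $H(a)=\int v(x+a)\chi(x)\,dx$. Since $v$ is convex, $Ev(x+hZ)-v(x)\ge0$. The right side of (B.2) is thus nonnegative, with mean at most $EH(hZ)-H(0)$. This is $\lesssim h^2$, because $EZ=0$ and $DH(a)=\int Dv(x)\chi(x-a)\,dx$ is Lipschitz.

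*Step 2: Passing to gradients.* Let $W$ be uniform on $\mathcal X$. For a convex $L$-Lipschitz function $f$, define

$$q_z(t)=Ef\big(z+t(W-z)\big),\qquad\bar f(z)=q_z(\rho)-\rho\,q_z'(\rho).$$

Since $q_z$ is convex and $q_z(0)=f(z)$, we have $\bar f\le f$. Put $q(t)=\int q_z(t)\chi(z)\,dz$. In the integral for $q'(t)$, the substitution $x=z+t(W-z)$ moves all dependence on $t$ from $Df$ to a smooth, compactly supported factor. So $q'$ is Lipschitz on $[0,1/2]$, uniformly in $f$, and

$$0\le P(f-\bar f)\le q(0)-q(\rho)+\rho\,q'(\rho)\lesssim\rho^2.\tag{B.3}$$

For $z\in\mathcal X$ and $0<t\le1$,

$$q_z'(t)=\frac1{t^{d+1}|\mathcal X|}\int_{(1-t)z+t\mathcal X}\langle Df(x),x-z\rangle\,dx.$$

The domain of integration lies in $\mathcal X$, and $\|x-z\|\lesssim t$ on it. Inserting this into $\bar f(z)=q_z(1)-\int_0^1q_z'(\max\{t,\rho\})\,dt$ gives

$$\bar f(z)=Ef(W)+\int_{\mathcal X}\langle Df(x),k(x,z)\rangle\,dx,\qquad\|k(x,z)\|\lesssim(\rho+\|x-z\|)^{1-d},$$

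where $k$ does not depend on $f$. Set $\xi(x)=(P-\mathbb P_n)k(x,\cdot)$. Decompose $u=(\bar\varphi-\bar\varphi_0)+(\varphi-\bar\varphi)-(\varphi_0-\bar\varphi_0)$ and drop two nonpositive terms:

$$(P-\mathbb P_n)u\le\int_{\mathcal X}\|Du\|\,\|\xi\|\,dx+P(\varphi-\bar\varphi)+\mathbb P_n(\varphi_0-\bar\varphi_0).\tag{B.4}$$

By (B.3), the second term is $\lesssim\rho^2$. The third does not depend on $\varphi$ and has mean $\lesssim\rho^2$.

*Step 3: A fourth moment.* The bound on $k$ gives $P\|k(x,\cdot)\|^2\lesssim\rho^{2-d}$ for $d\ge3$, and $\lesssim\log(1/\rho)$ for $d=2$. In both cases this is $\lesssim n\rho^2$. Moreover, $\|k\|\lesssim\rho^{1-d}\le n\rho$. Since $\xi(x)$ is an average of independent centered vectors,

$$E\|\xi(x)\|^4\lesssim n^{-2}(n\rho^2)^2+n^{-3}(n\rho)^2\,n\rho^2=2\rho^4.$$

Hence $\Pr(\|\xi(x)\|>\lambda)\lesssim\rho^4/(\rho+\lambda)^4$. Apply Lemma 1(ii) with $\Omega=\{\|\xi\|>\lambda\}$ and $t=t(\lambda)=4C(\rho+\lambda)^2/\rho$, and integrate over $\lambda>0$:

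$$\int_{\mathcal X}\|Du\|\,\|\xi\|\,dx\le\frac14\mathcal E(\varphi,\psi)+\int_0^\infty\!\!\int_{\{\|\xi\|>\lambda\}}b_{t(\lambda)}\,dx\,d\lambda.$$

The last term does not depend on $(\varphi,\psi)$, and its mean is $\lesssim\int_0^\infty\rho^3(\rho+\lambda)^{-2}d\lambda=\rho^2$. Adding (B.2) and (B.4) completes the proof. ∎

*Proof of Theorem 1.* Let $\hat{\mathcal E}=\mathcal E(\hat\varphi_n,\hat\psi_n)$. Add Lemma 2 to its counterpart for $Y$, with remainder $R_n'$, and rearrange:

$$\tfrac12\hat{\mathcal E}+\big[\hat M(\varphi_0,\psi_0)-\hat M(\hat\varphi_n,\hat\psi_n)\big]\le R_n+R_n'.\tag{B.5}$$

The bracket is nonnegative, so $E^*\hat{\mathcal E}\lesssim\varepsilon_n^2$. Now apply Lemma 1(i). ∎

*Proof of Corollary 1.* For the gradient, take $\Omega=\mathcal X$ and $t=\varepsilon_n$ in Lemma 1(ii). If $\int_{\mathcal X}u\,dx=0$, then $P_Xu^2\le\gamma\min_c\int_{\mathcal X}(u-c)^2dx\le\gamma^2\operatorname{Var}_{P_X}(u)$. ∎

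### B.3. Proof of Theorem 3

Let $\tilde{\mathcal E}=\mathcal E(\tilde\varphi_n,\tilde\psi_n)$ and $\delta=\|\tilde f_X-f_X\|_{L^2}+\|\tilde f_Y-f_Y\|_{L^2}$. Differences of densities integrate to zero. So optimality, the Cauchy–Schwarz inequality, and Lemma 1(i) for both marginals give

$$\tilde{\mathcal E}\le\int(\tilde\varphi_n-\varphi_0)(f_X-\tilde f_X)+\int(\tilde\psi_n-\psi_0)(f_Y-\tilde f_Y)\lesssim\delta\,\tilde{\mathcal E}^{1/2}.$$

Thus $\operatorname{Var}_{P_X}(\tilde\varphi_n-\varphi_0)\lesssim\delta^2$.

For mesh $\eta$, the estimator $\sum_j(\mathbb P_n^Xe_j)e_j$ has squared bias $O(\eta^{2\beta})$, by Taylor's theorem on each convex grid piece. It has $O(\eta^{-d})$ coefficients, each of variance at most $\gamma/n$. Projection onto the closed convex set of densities does not increase the distance to $f_X$. The same holds for $Y$, so $E\delta^2=O(n^{-2\beta/(2\beta+d)})$. ∎

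### B.4. Proof of Theorem 2

*Part (a).* The obstruction is related to the polyhedral lower bound of González-Sanz, Mordant, and Sheng (2026, Prop. 2.7). Here $\varphi_0=\|x\|^2/2$. Let $r=c_0n^{-1/d}$, so that both bandwidths are $o(r)$.

Call $X_i$ isolated if it is farther than $3r$ from the boundary and from the other $2n-1$ observations. For small $c_0$ and large $n$, this has probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ at least $n/2$ of the $X_i$ are isolated.

For each isolated $X_i$, the support of an optimal coupling of $\hat P_X,\hat P_Y$ contains a pair $(x,y)$ with $\|x-X_i\|=o(r)$ and $\|y-x\|\ge r$. The convex function

$$z\mapsto r^{-2}\big[\hat\varphi_n(x+rz)-r\langle x,z\rangle\big]$$

then has a subgradient of norm at least one at the origin. In $L^2$ of the unit ball, such functions stay a fixed distance from $\|z\|^2/2$ modulo constants. Indeed, $L^2$ convergence of convex functions to $\|z\|^2/2$ is locally uniform, which forces their subgradients at the origin to tend to zero.

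The $r$-balls around these points $x$ are disjoint and lie in $\mathcal X$. Summing over them gives $\operatorname{Var}_{P_X}(\hat\varphi_n-\varphi_0)\gtrsim nr^{d+4}$. ∎

*Part (b).* We use bumps with random signs, as is usual for lower bounds (Tsybakov, 2008, Chap. 2). Bumps of width $\ell$ will change the potential by only $O(\ell^2)$, while producing a mean displacement of order $\ell$. We show that the estimator accounts for this displacement by a change of order $\ell$ in the potential.

*Step 1: Construction.* Take disjoint open cubes $U_j\subset(0,1)^d$ that converge to a corner, and closed cubes $Q_j\subset U_j$. Fix a nonzero $\omega\in C_c^\infty((0,1)^d)$ with $\int\omega=0$ and $\|D\omega\|,\|D^2\omega\|\le1/2$. Choose

$$1/\bar d<\theta<\min\{\kappa,\,4/(3\bar d)\}.$$

For integers $n_j$ to be chosen, divide $Q_j$ into $\lceil n_j^\theta\rceil^d$ equal cubic cells, of side $\ell_j$. Give the cells independent uniform signs $\sigma_c$. On a cell $c\subset Q_j$ with lowest corner $x_c$, put

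$$w(x)=\sigma_c\,\ell_j^2\,\omega\big((x-x_c)/\ell_j\big),\qquad p=\partial_1w/\ell_j,$$

and let $w=p=0$ elsewhere. Define

$$f_X=1+p,\qquad\varphi_0=\|x\|^2/2+w,\qquad T=D\varphi_0,$$

and let $P_Y$ be the image of $P_X$ under $T$.

The map $T$ is a diffeomorphism of each cell, equals the identity near the cell's boundary, and has derivative between $\frac12I$ and $\frac32I$. So both densities are smooth in $(0,1)^d$ and satisfy Assumption 1 with $\gamma$ depending only on $d$. On each cell they depend only on that cell's sign. With $\psi_0$ the Legendre transform of $\varphi_0$, the pair $(\varphi_0,\psi_0)$ is admissible and optimal. Since $T$ is $\frac32$-Lipschitz,

$$\varphi_0(x)+\psi_0(y)-\langle x,y\rangle\ge\tfrac13\|y-T(x)\|^2.\tag{B.6}$$

*Step 2: Reduction to one statistic.* Fix $j$, drop it from the notation, and let $n=n_j\to\infty$. From here on, constants may depend on $j$, but not on the signs or on the other $n_k$. Expectations include the signs. With $\varepsilon=\varepsilon_n$, our choices give

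$$n^{-1/3}+\varepsilon^{4/3}=o(\ell),\qquad\ell=o(\varepsilon).$$

Take $g\in C_c^\infty(U)$ with $g(x)=x_1$ on $Q$. Then

$$m:=P_Yg-P_Xg=\int_Q(1+p)\,\partial_1w\,dx=\ell\,|Q|\int(\partial_1\omega)^2dx\asymp\ell.$$

Since $w\,\Delta g=0$, we have

$$S(\varphi):=\int\langle Dg,D\varphi-x\rangle\,dx=-\int(\varphi-\varphi_0)\,\Delta g\,dx.$$

So $S:=S(\hat\varphi_n)$ satisfies $S^2\lesssim\operatorname{Var}_{P_X}(\hat\varphi_n-\varphi_0)$. It suffices to prove

$$\Pr(|S|\le m/4)\to0.\tag{B.7}$$

Indeed, because $\theta<\kappa$, we can then choose increasing $n_j$ such that $n_j^{2\kappa}\operatorname{Var}_{P_X}(\hat\varphi_{n_j}-\varphi_0)\le j$ has probability at most $2^{-j}$. By Fubini's theorem, the conditional probabilities of these events are summable for some fixed choice of signs. This is the assertion.

To prove (B.7), let $\pi$ be an optimal coupling of $\hat P_X,\hat P_Y$ if $d\le3$, and an optimal matching of the two samples if $d\ge4$. By duality, the integral of the left side of (B.6) under $\pi$ is the bracket in (B.5), taken with zero bandwidths when $d\ge4$. As $\|T(x)-x\|\le\ell$ on $U$,

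$$E\int\|y-T(x)\|^2d\pi+E\int_{\{x\in U\}}\|y-x\|^2d\pi\lesssim\varepsilon^2.\tag{B.8}$$

Put $J=\int\langle Dg(x),y-x\rangle\,d\pi$. The remainder $g(y)-g(x)-\langle Dg(x),y-x\rangle$ is $O(\|y-x\|^2)$ for $x\in U$. For $x\notin U$ it is $O(\|y-T(x)\|^2)$, because $T(x)\notin U$. Also, $\int(g(y)-g(x))\,d\pi$ differs from $m$ by $O(n^{-1/2}+h_n^2)$ in $L^1$. Therefore

$$E|J-m|=o(\ell).\tag{B.9}$$

*Step 3: The case $d\le3$.* Here $\varepsilon\asymp h=h_n$, and $J=\int\langle Dg,D\hat\varphi_n-x\rangle\hat f\,dx$, where $\hat f$ is the kernel estimate of $f_X$.

On each cell, $p$ is orthogonal to affine functions. Taylor expansion of $K_h$ therefore gives $|K_h*p|\lesssim(\ell/h)^2$ on the support of $g$. There, given the signs, $\hat f(x)$ has variance $\lesssim(nh^d)^{-1}$. Chernoff's bound gives $\Pr(\hat f(x)<1/2)\le e^{-c'nh^d}$ for some $c'>0$.

Apply the Cauchy–Schwarz inequality and (B.8) on $\{\hat f\ge1/2\}$, and use boundedness elsewhere. This yields

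$$E|J-S|\lesssim h\big[(\ell/h)^2+(nh^d)^{-1/2}\big]+e^{-c'nh^d}=o(\ell),$$

since $h(nh^d)^{-1/2}\le(nh)^{-1/2}=o(n^{-1/3})$. Together with (B.9), this proves (B.7).

*Step 4: The case $d\ge4$.* We compare $\hat\varphi_n$ with the marginal value of one observation, a device familiar from assignment markets (Leonard, 1983). Let $i$ be an independent uniform index, and define

$$\Phi(x)=\max_\tau\Big\{\langle x,Y_{\tau(i)}\rangle+\sum_{k\ne i}\langle X_k,Y_{\tau(k)}\rangle\Big\},$$

where $\tau$ ranges over permutations. This function does not involve $X_i$. Almost surely, $D\Phi(X_i)$ is the point matched to $X_i$. By (2),

$$\Gamma(x):=\hat\varphi_n(x)+\sum_{k\ne i}\hat\varphi_n(X_k)+\sum_k\hat\psi_n(Y_k)-\Phi(x)\ge0\qquad\text{on }\mathcal X.$$

Smoothing changes the empirical objective by $O(h_n)$, so duality gives $\Gamma(X_i)\lesssim nh_n=1/n$. Since $E\Phi(X_i)=EP_X\Phi$,

$$EP_X\Gamma=E\Gamma(X_i)+E(P_X-\mathbb P_n^X)(\hat\varphi_n-\varphi_0)\lesssim\varepsilon^2,$$

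by Lemma 2 with $h=0$ and (B.5). Thus $S':=S(\Phi)$ satisfies

$$E|S-S'|=E\Big|\int\Gamma\,\Delta g\,dx\Big|\lesssim\varepsilon^2.\tag{B.10}$$

Let $\zeta=\langle Dg(X_i),D\Phi(X_i)-X_i\rangle$. Its average over $i$ is $J$, and $E\zeta^2\lesssim\varepsilon^2$ by (B.8). Integrating out $X_i$ alone turns $\zeta$ into $S'+N$, where

$$N=\int_Qp\,(\partial_1\Phi-x_1)\,dx=\sum_{c\subset Q}\sigma_cz_c.$$

The coefficients $z_c$ depend only on $i$ and the data. By the Cauchy–Schwarz inequality and (B.8),

$$E\sum_cz_c^2\le\ell^d\,E\int_Q\|D\Phi-x\|^2dx\lesssim\ell^d\varepsilon^2.$$

At most $2n$ cells contain an observation, and they contribute at most $(2n\sum_cz_c^2)^{1/2}$ to $|N|$. Given the data, the signs of the other cells are still independent and uniform, so their contribution has conditional second moment at most $\sum_cz_c^2$. Hence

$$E|N|\lesssim\varepsilon\sqrt{n\ell^d}\asymp\varepsilon(\ell/\varepsilon)^{d/2}=o(\ell).$$

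Finally, let $F(t)=(1-2|t|/m)_+$, so that $tF(t)\le\frac m2F(t)$. By (B.10), $E|F(S)-F(S')|^2\lesssim\varepsilon^2/\ell\to0$. Replacing $F(S)$ by $F(S')$ in $E[F(S)\zeta]$ therefore costs $O(\varepsilon^2/\sqrt\ell)=o(\ell)$. Using (B.9) and then integrating out $X_i$, we obtain

$$
\begin{aligned}
m\,EF(S)&=E[F(S)\zeta]+o(\ell)=E[F(S')\zeta]+o(\ell)\\
&=E[F(S')S']+o(\ell)\le\tfrac m2\,EF(S)+o(\ell).
\end{aligned}
$$

So $EF(S)\to0$. Since $F(S)\ge1/2$ when $|S|\le m/4$, this proves (B.7). ∎
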